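# Minimum information bivariate copulas on the boundary of the feasible region

Claude

*Autonomous unpublished manuscript*

**Abstract** The existence and uniqueness theorem for minimum information copulas requires a copula of finite information that meets the expectation constraints. For real-analytic constraint functions this excludes the whole boundary of the feasible region. We extend the theorem to every boundary point with a normal direction that has no ridge, a ridge being a particular kind of zero curve of a mixed derivative. At such a point, for each non-tangential direction of approach, a renormalized information has a unique minimizer. It is the limit of the usual minimum information copulas and satisfies a limiting product formula. Discrete approximations have the same limit if the mesh is of smaller order than the square root of the distance to the boundary. The ridge condition cannot be dropped: we give a single polynomial constraint for which no limit exists.

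**Keywords** Bivariate copulas · Information · Feasible region · Singular copulas · Entropic selection

## 1 Introduction

A few expectations $E[h_i(X,Y)]$ do not usually determine a copula. One established remedy is to choose the copula closest to independence in Kullback–Leibler divergence. Bedford and Wilson (2014, Theorems 3, 4 and 6), building on Bedford and Meeuwissen (1997) and Borwein et al. (1994), showed that this minimum information copula exists, is unique, has density
$$d^{(1)}(x)\,d^{(2)}(y)\exp\Big\{\sum_i\lambda_ih_i(x,y)\Big\},$$
and is the limit of discrete approximations.

Their argument needs a copula of finite information that meets the constraints. The attainable expectations form a compact convex set, the feasible region. When the $h_i$ are real-analytic, every copula whose expectations lie on the boundary of this region is singular. The constraints can then have infinitely many solutions, all of infinite information, and the principle selects none of them.

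In this paper we solve the problem on the boundary. We assume that one normal direction satisfies a regularity condition, which for real-analytic functions holds whenever there is no ridge (Definition 2). For polynomials of degree at most two in $x$, for instance, every boundary point is covered. Where the normal $\lambda$ is unique, the solution maximizes
$$H(Y\mid X)+H(X\mid Y)-E\log|\lambda\cdot\partial_x\partial_yh(X,Y)|$$
under the constraints, with $H$ the discrete Shannon entropy. At a corner the whole normal cone enters, and the solution can depend on the direction of approach. We prove existence, uniqueness, convergence from the interior, a limiting product formula and convergence of discrete approximations. We also show that one polynomial constraint with ridges can destroy convergence.

Later work on minimum information copulas includes Sei and Yano (2024), who treat general margins with finite multipliers. Kojadinovic and Martini (2025) allow higher-order margins, assuming finite information and keeping the grid fixed.

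With one constraint, approaching the boundary is the zero-temperature limit of entropic optimal transport. Carlier et al. (2023) found the leading term of the value for costs with a non-degenerate mixed derivative. The closest result to ours is that of Nenna et al. (2026), who obtain a first-order Γ-expansion and a selected plan for non-degenerate costs. Propositions 2 and 3 below form an expansion of that type, and we claim no novelty for them in the non-degenerate case. On the unit square, however, a nowhere vanishing mixed derivative leaves only the two Fréchet bounds as solutions. We let it vanish on singular curves that meet the support, and we prescribe several expectations instead of one multiplier. Limits for the distance cost were found by Di Marino and Louet (2018) and Nutz and Zhong (2026). Gwóźdź (2026) showed that a limit need not exist in general. Our counterexample shows this for a polynomial cost and uniform margins on an interval.

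Section 2 collects the facts we need on copulas, information and entropy. Section 3 solves the continuous problem and Sect. 4 treats its discretization. Section 5 gives examples and the counterexample, and Sect. 6 concludes.

## 2 Copulas, information and entropy

### 2.1 Copulas

We identify a copula with a probability measure $P$ on $[0,1]^2$ with uniform margins, and write $P(g)=\int g\,dP$. The set of copulas is compact under weak convergence, which here is uniform convergence of distribution functions. Horizontal and vertical lines are null, so we ignore the edges of grid squares. A *piece* of $P$ is a measure $R\le P$. Its marginal densities are at most one. The restriction of $P$ to a square $Q$ is written $P_Q$, and its mass $M_Q$.

If $R$ and $R'$ have the same margins and distribution functions $F_R,F_{R'}$, integration by parts gives Hoeffding's identity
$$R'(g)-R(g)=\iint g_{xy}\,(F_{R'}-F_R)\,dx\,dy,\qquad g\in C^2. \tag{1}$$
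Let $R^+$ and $R^-$ be the comonotone and countermonotone measures with the margins of $R$, so that $F_{R^-}\le F_R\le F_{R^+}$. Put $D^\pm(R)=|R^\pm(xy)-R(xy)|$. By (1), this vanishes only if $R=R^\pm$.

The quantile functions $X,Y$ of a piece of mass $M$ increase at rate at least one on $(0,M)$. Hence
$$D^+(R)+D^-(R)=\tfrac12\int_0^M\{X(u)-X(M-u)\}\{Y(u)-Y(M-u)\}\,du\ge M^3/6. \tag{2}$$

### 2.2 Relative information

We write $I(P;P')$ for Kullback–Leibler divergence. For a finite measure $R$, let $I(R)=\iint f\log f$ if $R$ has a density $f$, and $I(R)=\infty$ otherwise. On copulas, $I$ is non-negative, convex and lower semicontinuous. It is strictly convex where finite.

If $R$ has marginal densities $f_1,f_2$, put
$$e(R)=\tfrac12\int f_1\log f_1+\tfrac12\int f_2\log f_2 .$$
For a piece of mass $M$, each of the two integrals lies in $[M\log M,0]$.

We use two known results. For the first, see Borwein et al. (1994) or Carlier et al. (2023, Sect. 2).

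**Theorem 1** *For every continuous $g$ on $[0,1]^2$ there are continuous $a,b$ such that $\exp\{a(x)+b(y)+g(x,y)\}$ is a copula density.*

**Theorem 2** *If $R$ has mass $M$, compact support and bounded marginal densities, then for $t>0$*
$$I(R)+tD^\pm(R)\ge \frac M2\log\frac t{2\pi}+e(R).$$

For $M=1$ and the plus sign, Theorem 2 follows from the dynamical formula recorded as Eq. (4) in Chizat et al. (2020), whose right side is at least the squared Wasserstein distance. Normalizing and reflecting give the other cases.

### 2.3 Conditional entropy

For a copula $P$ define the conditional atoms
$$p(x,y)=P(Y=y\mid X=x),\qquad q(x,y)=P(X=x\mid Y=y),$$
and set
$$S(P)=-\tfrac12P(\log pq)=\tfrac12\{H(Y\mid X)+H(X\mid Y)\}\in[0,\infty].$$
Shannon entropy is strictly concave. Applying this to the conditional laws shows that $S$ is strictly concave on any convex set of copulas on which it is finite.

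## 3 The continuous optimization problem

### 3.1 The problem on the boundary

Throughout, $h=(h_1,\dots,h_m)$ is of class $C^3$ near the unit square. The feasible region is $\mathcal A=\{P(h):P\text{ a copula}\}$. After discarding redundant constraints we may assume that it has an interior. The letter $K$ denotes positive constants that may change from line to line. For $\lambda\in\mathbb R^m$ put
$$h_\lambda=\lambda\cdot h,\qquad k_\lambda=\partial_x\partial_yh_\lambda,\qquad \Delta_\lambda(P)=\max_{P'}P'(h_\lambda)-P(h_\lambda).$$
Since $\mathcal A$ has an interior, $k_\lambda\not\equiv0$ for $\lambda\neq0$.

Let $V(\beta)=\inf\{I(P):P(h)=\beta\}$. When it is finite, the infimum is attained by a unique copula $P_\beta$. The function $V$ is convex and lower semicontinuous, so
$$V(\beta)=\sup_\lambda\{\lambda\cdot\beta-\Psi(\lambda)\},\qquad \Psi(\lambda)=\sup_P\{P(h_\lambda)-I(P)\}. \tag{3}$$
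Let $P^\lambda$ be the copula given by Theorem 1 with $g=h_\lambda$. For every copula $P$,
$$I(P;P^\lambda)=I(P)-P(h_\lambda)+\Psi(\lambda). \tag{4}$$
Thus $P_\beta=P^\lambda$ whenever $\lambda$ is a subgradient of $V$ at $\beta$. This is the solution of Bedford and Wilson.

Suppose now that $Q$ runs through disjoint squares, on each of which $\pm k_\lambda\ge w_Q>0$, the sign depending on $Q$. Replacing each $P_Q$ by $P_Q^\pm$ gives another copula, so by (1)
$$\sum_Qw_QD^\pm(P_Q)\le\Delta_\lambda(P). \tag{5}$$
In particular, if $\Delta_\lambda(P)=0$ then $P$ lies on a monotone curve in each such square (compare McCann et al. 2012). If also the zeros of $k_\lambda$ have area zero, then $P$ is singular. This is why, for real-analytic $h$, we have $V=\infty$ on the whole boundary.

Fix a boundary point $\alpha$, and let $\mathcal C_\alpha=\{P:P(h)=\alpha\}$. The normal cone at $\alpha$ is
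$$N=\{\lambda:\lambda\cdot\alpha\ge\lambda\cdot\beta\text{ for all }\beta\in\mathcal A\}.$$
For $\lambda\in N$ we have $\Delta_\lambda(P)=\lambda\cdot(\alpha-P(h))$.

Call $v$ *admissible* if $\lambda\cdot v>0$ for all non-zero $\lambda\in N$. An example is $v=\alpha-\beta$ with $\beta$ interior. The set $N_v=\{\lambda\in N:\lambda\cdot v=1\}$ is then compact and convex. Our boundary problem is to minimize over $\mathcal C_\alpha$ the renormalized information
$$J(P)=\sup_{\lambda\in N_v}F_\lambda(P),\qquad F_\lambda(P)=\tfrac12P(\log|k_\lambda|)-S(P). \tag{6}$$

### 3.2 Regular directions

**Definition 1** A vector $\lambda\ne0$ is *regular* if there are $K$ and $\theta\in(0,1]$ such that, for all copulas $P$ and all $r>0$,
$$P\{|k_\lambda|\le r\}\le K\{r+\Delta_\lambda(P)\}^\theta .$$

**Definition 2** A *ridge* of $\lambda$ is an arc in the square, the graph of a continuous strictly monotone function, on which $k_\lambda=0$ and near which $k_\lambda\ge0$ if the function increases, or $k_\lambda\le0$ if it decreases.

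For example, the diagonal is a ridge when $h_\lambda=-(x-y)^4$. Horizontal lines, vertical lines and curves across which $k_\lambda$ changes sign are never ridges.

**Proposition 1** *If $h$ is real-analytic near the square and $\lambda\neq0$ has no ridge, then $\lambda$ is regular.*

*Proof* Write $k=k_\lambda$ and let $Z$ be its zero set in the square. We may assume $Z\neq\emptyset$. We use the following standard facts on semianalytic sets, including the Łojasiewicz inequality (Bierstone and Milman 1988).

Outside a finite non-empty set $\Sigma$, the set $Z$ is a finite union of analytic arcs of finite length. On each arc the order of vanishing $j$ of $k$ is constant. For some $A\ge1$,
$$|k|\ge \operatorname{dist}(\cdot,Z)^A/K\ \text{ on the square},\qquad |D^jk|\ge\operatorname{dist}(\cdot,\Sigma)^A/K\ \text{ on each arc}.$$

Take coordinates $(\xi,\eta)$ centred at a point $z$ of an arc. The derivatives of order $j-1$ vanish along the arc, so the leading Taylor term is constant in the tangent direction. Hence
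$$k=\pm(b\eta-a\xi)^j+O(|(\xi,\eta)|^{j+1}),\qquad \operatorname{dist}(z,\Sigma)^A/K\le\max(|a|,|b|)\le K,$$
uniformly in $z$. If $ab\ne0$, the arc is locally a graph $y=T(x)$ of slope $a/b$, and $k$ is $\{y-T(x)\}^j$ times a non-vanishing function. Since there is no ridge, $\pm ab<0$ when $j$ is even.

Choose $\varepsilon>0$ and $B>A$ such that $(A+1)(j+2)\varepsilon<1/j$ and $B>j+5$ for all arcs. Put $\delta=\{r+\Delta_\lambda(P)\}^{1/B}$. It suffices to prove $P\{|k|\le r\}\le K\delta^\varepsilon$ for small $\delta$.

The set $\{|k|\le r\}$ is covered by $K/\delta$ discs of radius $\delta$ centred on $Z$. Those centred within $\delta^\varepsilon$ of $\Sigma$ have a union of mass at most $K\delta^\varepsilon$, because the margins are uniform. Let $U$ be the part of $\{|k|\le r\}$ in any other disc. We shall show that $P(U)\le5\delta^{1+\varepsilon}$, which will finish the proof.

Suppose not. By symmetry assume $|a|\ge|b|$. On $U$ we have $b\eta=a\xi+O(\delta^{1+1/j})$. Cut $U$ by vertical lines into five parts of equal mass, and take points $(\xi_i,\eta_i)$, $i=1,2,3$, in the first, third and fifth parts. The numbers $\zeta_i=a\xi_i$ are monotone in $i$, with gaps
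$$g_1,g_2\ge\delta^{1+(A+1)\varepsilon}/K .$$
These gaps are of larger order than $\delta^{1+1/j}$, which forces $b\neq0$. Integrating $k$, we find that up to a sum of functions of one variable
$$h_\lambda=\kappa(b\eta-a\xi)^{j+2}+O(\delta^{j+3}),\qquad \kappa=\mp\{ab(j+1)(j+2)\}^{-1}.$$
Here $|\kappa|\ge1/K$, and $\kappa>0$ if $j$ is even.

Permuting the $\eta_i$ by a three-cycle $\tau$ changes $\sum_i h_\lambda(\xi_i,\eta_i)$ by
$$\kappa\sum_i(\zeta_{\tau(i)}-\zeta_i)^{j+2}+|\kappa|\,O(\delta^{j+2+1/j}).$$
For even $j$ the sum is at least $g_1^{j+2}$. For odd $j$ the two cycles give the sums $\pm\{(g_1+g_2)^{j+2}-g_1^{j+2}-g_2^{j+2}\}$, of modulus at least $\min(g_1,g_2)^{j+2}$. By the choice of $\varepsilon$, one cycle, the same for all triples, gains at least $\delta^{j+3}$.

Draw the three points independently from $P$ on their parts and apply this cycle. The margins are preserved, so $\Delta_\lambda(P)\ge\delta^{1+\varepsilon}\delta^{j+3}>\delta^B$. This is a contradiction. □

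The gradient of $k_\lambda$ vanishes on a ridge. For polynomials, Bézout's theorem therefore shows that a ridge requires a repeated factor of $k_\lambda$ involving both variables. If all the $h_i$ have degree at most two in $x$, or all have degree at most two in $y$, then every non-zero $\lambda$ is regular. This includes the example $(xy,xy^2)$ of Bedford and Wilson.

The next lemma shows that one regular normal is enough.

**Lemma 1** *Let $\lambda,\lambda'\in N$. Then $k_\lambda k_{\lambda'}\ge0$ almost surely under every $P\in\mathcal C_\alpha$. If $\lambda'$ is regular, so is $\lambda+\lambda'$.*

*Proof* Put $\Delta=\Delta_{\lambda+\lambda'}(P)=\Delta_\lambda(P)+\Delta_{\lambda'}(P)$. Take disjoint squares on which $k_\lambda$ and $k_{\lambda'}$ have opposite signs and moduli at least $\rho$. By (2) and (5),
$$\rho\sum_QM_Q^3\le6\Delta .$$
The first assertion is the case $\Delta=0$.

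For the second, assume $r+\Delta\le1$ and put $\rho=(r+\Delta)^{1/6}$. The set where $|k_{\lambda+\lambda'}|\le r$ and $|k_{\lambda'}|>3\rho$ is covered by at most $K\rho^{-2}$ grid squares of the kind just described. By Hölder's inequality its mass is at most $K(\Delta/\rho^5)^{1/3}\le K\rho^{1/3}$. The set where $|k_{\lambda'}|\le3\rho$ has mass at most $K\rho^\theta$. □

### 3.3 Information near the boundary

In this subsection $\lambda$ is a fixed regular vector, $k=k_\lambda$ and $\Delta=\Delta_\lambda$. Define
$$E_t(P)=I(P)+t\Delta(P)-\tfrac12\log\frac t{2\pi}.$$

A dyadic square of level $l$ has side $2^{-l}$. Call it *good* if $w_Q=\min_Q|k|\ge2^{-l}$. Dyadic subsquares of good squares are good. Since $k$ is Lipschitz, $|k|\le Kw_Q$ on a good square and $|k|\le K2^{-l}$ on a square of level $l$ that is not good. Let $\mathcal Q_n$ consist of the maximal good squares among those of level at least $n$. They partition $\{k\ne0\}$.

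Suppose that $\Delta(P)\le2^{-l}$. By regularity, the squares of level $l$ that are not good have total mass at most $K2^{-\theta l}$. For $l>n$ the same bound holds for the members of $\mathcal Q_n$ of level $l$, since their parents are not good. There are at most $4^l$ of these, so concavity of the logarithm gives
$$\sum_{Q\in\mathcal Q_n\text{ of level }l}M_Q\{1+|\log M_Q|+|\log w_Q|\}\le Kl2^{-\theta l},\qquad l>n. \tag{7}$$

**Lemma 2** *If $\Delta(P)=0$, then $P$ is singular and $\log p$, $\log q$ and $\log|k|$ are $P$-integrable. For every $n$, $-S(P)=\sum_{Q\in\mathcal Q_n}e(P_Q)$.*

*Proof* By regularity $P\{k=0\}=0$. By (5), each $P_Q$ is comonotone or countermonotone. Its margins are continuous, so it is carried by the graph of a one-to-one function. Hence, almost surely on $Q$, the atoms $p$ and $q$ equal the two marginal densities of $P_Q$. This gives the formula for $S$, and (7) gives the integrability. □

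**Proposition 2** *If $t_j\to\infty$, $P_j\to P$ and $\Delta(P_j)=O(1/t_j)$, then $\liminf E_{t_j}(P_j)\ge F_\lambda(P)$.*

*Proof* Fix $n$ and put $L=\lfloor\frac12\log_2t_j\rfloor$. For large $j$ we have $L>n$ and $\Delta(P_j)\le2^{-L}$. We may assume $I(P_j)<\infty$.

The members of $\mathcal Q_n$ of level at most $L$ cover the square except for a set of $P_j$-mass $b\le K2^{-\theta L}$. By Jensen's inequality that set contributes at least $b\log b$ to $I(P_j)$. On each of these members apply Theorem 2 with parameter $t_jw_Q$, and sum using (5). This yields
$$E_{t_j}(P_j)\ge\sum_{Q}\Big\{e((P_j)_Q)+\tfrac12P_j(Q)\log w_Q\Big\}+b\log b-\frac b2\log\frac{t_j}{2\pi}.$$

The last two terms tend to zero. By (7), the levels above $n$ contribute at least $-K\sum_{l>n}l2^{-\theta l}$.

For each of the finitely many squares of level $n$ we have $(P_j)_Q\to P_Q$, and $e$ is lower semicontinuous. Since $e\le0$ on pieces, Lemma 2 gives
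$$\liminf E_{t_j}(P_j)\ge-S(P)+\tfrac12\sum_{Q\text{ good of level }n}P(Q)\log w_Q-K\sum_{l>n}l2^{-\theta l}.$$
Let $n\to\infty$. Since $w_Q\le|k|\le Kw_Q$ on $Q$, the middle sum tends to $P(\log|k|)$ by dominated convergence. □

For the converse bound we must keep all $m$ expectations within $O(1/t)$ of their values. A symmetric smoothing achieves this.

**Proposition 3** *If $\Delta(P)=0$ and $\varepsilon>0$, there are copulas $\widetilde P_t$, $t\geq1$, such that*
$$\widetilde P_t(h)=P(h)+O(1/t),\qquad \limsup_{t\to\infty}E_t(\widetilde P_t)\le F_\lambda(P)+\varepsilon .$$

*Proof* Let $U$ be the disjoint union of the intervals $(0,M_Q)$, $Q\in\mathcal Q_0$. On each interval use quantile functions to write $P_Q$ as the image of Lebesgue measure under $u\mapsto(X(u),Y(u))$. Here $X$ increases and $Y$ is monotone with the sign of $k$.

Regard $p,q,k$ as functions of $u$. Almost everywhere $\dot X=1/p$ and $|\dot Y|=1/q$. Put
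$$c=k\dot X\dot Y=\frac{|k|}{pq},\qquad \ell=\tfrac12\log(pq|k|).$$
By Lemma 2, $\ell$ is integrable and $P(\ell)=F_\lambda(P)$.

*Smoothing most of the mass.* Let $\varphi(\cdot\,;\sigma^2)$ be the centred normal density with variance $\sigma^2$, and fix $B>0$. For $u,u'$ in the same interval, with $|X(u')-X(u)|$ and $|Y(u')-Y(u)|$ both at most $B/\sqrt t$, set
$$\kappa_t(u,u')=\min\Big\{\varphi\Big(u'-u;\frac1{tc(u)}\Big),\ \varphi\Big(u'-u;\frac1{tc(u')}\Big)\Big\}.$$
Otherwise set $\kappa_t=0$. This kernel is symmetric, and $\int\kappa_t\,du'\le1$.

Let $R_t$ and $R^0_t$ be the images of $\kappa_t\,du\,du'$ under $(X(u),Y(u'))$ and $(X(u),Y(u))$, respectively. They have the same margins, and $R_t^0\le P$.

Put $z=\sqrt t(u'-u)$. As a function of $(u,z)$, the kernel $t^{-1/2}\kappa_t$ vanishes for $|z|>B$ and is at most $\varphi(z;1/c(u))$. It converges in measure to
$$\varphi(z;1/c(u))\,\mathbf 1\{|z|<B\min(p,q)\},$$
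because $X,Y$ are differentiable almost everywhere and translation is continuous in measure. Thus the mass $\eta_t$ of $T_t=P-R_t^0$ has a limit as $t\to\infty$, and this limit tends to zero as $B\to\infty$.

The density of $R_t$ at $(X(u),Y(u'))$ is $\kappa_t\,p(u)q(u')$. By symmetry we may replace $\log q(u')$ by $\log q(u)$ when integrating against $\kappa_t$. Bounding $\kappa_t$ by its first normal density, we get
$$I(R_t)\le\iint\kappa_t\Big\{\tfrac12\log\frac t{2\pi}+\ell(u)-\tfrac12c(u)z^2\Big\}\,du\,du'. \tag{8}$$
Symmetry also gives, for $g\in C^2$,
$$R_t^0(g)-R_t(g)=\tfrac12\iint\kappa_t\Big\{\int_{X(u)}^{X(u')}\!\!\int_{Y(u)}^{Y(u')}g_{xy}\,dy\,dx\Big\}\,du\,du'=O(B^2/t). \tag{9}$$
For $g=h_\lambda$, the expression in braces multiplied by $t$ tends to $c(u)z^2$ almost everywhere. It is at most $KB^2$ wherever $\kappa_t>0$. By dominated convergence, (8) and (9) combine to give
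$$I(R_t)+t(R^0_t-R_t)(h_\lambda)\le\frac{1-\eta_t}2\log\frac t{2\pi}+R_t^0(\ell)+o(1). \tag{10}$$

*Smoothing the remainder.* We use a block approximation, in the spirit of Carlier et al. (2017). Choose $L$ with $\sqrt t\le2^L<2\sqrt t$. On each intersection of a square $Q\in\mathcal Q_0$ with a dyadic square of level $L$, replace $T_t$ by the normalized product of its margins there. Call the result $T_t'$. By (1),
$$|T_t'(g)-T_t(g)|\le\eta_t\|g_{xy}\|_\infty/t .$$
On an intersection of mass $\eta$ the new density is at most $1/\eta$. The monotone measure $P_Q$ charges at most $2^{L+1}$ of the intersections. Writing $\psi(x)=x\log(4/x)$, which increases on $[0,1]$, we obtain
$$I(T_t')\le\frac{\eta_t}2\log t+\sum_Q\psi(\min(\eta_t,M_Q)).$$
By (7) and dominated convergence, the last sum tends to zero with $\eta_t$.

*Conclusion.* The measure $\widetilde P_t=R_t+T_t'$ is a copula, and $\widetilde P_t(h)=P(h)+O(1/t)$. By convexity,
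$$I(\widetilde P_t)\le I(R_t)+I(T_t')-\eta_t\log\eta_t-(1-\eta_t)\log(1-\eta_t).$$
Combine this with (10) and the integrability of $\ell$. We get
$$E_t(\widetilde P_t)\le P(\ell)+\omega(\eta_t)+o(1),$$
where $\omega$ does not depend on $t$ or $B$ and $\omega(\eta)\to0$ as $\eta\to0$. It remains to take $B$ large. □

### 3.4 The solution

We can now prove the main result.

**Theorem 3** *Let $\alpha$ be a boundary point whose normal cone contains a regular vector, and let $v$ be admissible. For real-analytic $h$, the first condition holds if some non-zero normal has no ridge.*

*(i) Every copula in $\mathcal C_\alpha$ has infinite information. The functional $J$ is finite on $\mathcal C_\alpha$ and has a unique minimizer $P^*$. If $N$ is a single ray, $P^*$ does not depend on $v$.*

*(ii) Let $s_j\downarrow0$ and $\alpha_j=\alpha-s_jv+o(s_j)$. Then $\alpha_j$ is interior for large $j$, and*
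$$V(\alpha_j)=\tfrac12\log\frac1{4\pi es_j}+J(P^*)+o(1).$$

*(iii) The minimum information copulas $P_{\alpha_j}$ converge to $P^*$. So do any copulas $P_j$ with $P_j(h)=\alpha_j+o(s_j)$ and $I(P_j)\le V(\alpha_j)+o(1)$.*

*Proof* Let $\lambda^0\in N_v$ be regular. By Lemma 2, every $P\in\mathcal C_\alpha$ is singular, with $S(P)$ and $F_{\lambda^0}(P)$ finite. Since $N_v$ is bounded, $J(P)$ is finite. It is the sum of $-S$ and a supremum of affine functions, and so is strictly convex. If $N$ is a ray, changing $v$ only adds a constant to $J$.

Optimizing over the length of $\lambda$ gives
$$\sup_{\lambda\in N\setminus\{0\}}\{F_\lambda(P)-\lambda\cdot v\}=J(P)-\tfrac12\log(2e). \tag{11}$$
Put $t_j=1/s_j$ and $v_j=t_j(\alpha-\alpha_j)$, so that $v_j\to v$.

*Upper bound.* Fix $P\in\mathcal C_\alpha$. We claim that
$$\limsup\Big\{V(\alpha_j)-\tfrac12\log\frac{t_j}{2\pi}\Big\}\le J(P)-\tfrac12\log(2e). \tag{12}$$
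By (3), it is enough to prove the same bound, for an arbitrary sequence $\lambda_j$, for
$$G_j=t_j\lambda_j\cdot\alpha_j-\Psi(t_j\lambda_j)-\tfrac12\log\frac{t_j}{2\pi}.$$
Every copula $P'$ gives
$$G_j\le t_j\lambda_j\cdot\{\alpha-P'(h)\}-\lambda_j\cdot v_j+I(P')-\tfrac12\log\frac{t_j}{2\pi}. \tag{13}$$
Passing to a subsequence, either $\lambda_j\to\lambda$, or $|\lambda_j|\to\infty$ and $\lambda_j/|\lambda_j|\to\lambda$. Let $\widetilde P_t$ be given by Proposition 3 for $P$ and $\lambda^0$. There are three cases.

(a) Suppose $\lambda\notin N$. Checkerboard copulas are dense, so there is $P''$ of finite information with $\lambda\cdot\{P''(h)-\alpha\}>0$. For fixed $b>0$ take
$$P'=(1-b/t_j)\widetilde P_{t_j}+(b/t_j)P''.$$
For large $j$, (13) gives
$$G_j\le-b\,\lambda_j\cdot\{P''(h)-\alpha\}+K(1+|\lambda_j|),$$
with $K$ independent of $b$. As $b$ is arbitrary, $G_j\to-\infty$.

(b) Suppose $\lambda\in N$ and $|\lambda_j|\to\infty$. Taking $P'=\widetilde P_{bt_j}$ gives
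$$G_j\le|\lambda_j|\{K/b-\lambda\cdot v+o(1)\}+K+\tfrac12\log b .$$
For large fixed $b$ this tends to $-\infty$.

(c) Suppose $\lambda_j\to\lambda\in N$. By Lemma 1, $\lambda'=\lambda+\varepsilon\lambda^0$ is regular. Take $P'$ from Proposition 3 for $\lambda'$ and $t=t_j$. Since $t_j\{\alpha-P'(h)\}$ is bounded, the first term in (13) equals $t_j\Delta_\lambda(P')+o(1)$. This is at most $t_j\Delta_{\lambda'}(P')+o(1)$. Hence
$$\limsup G_j\le F_{\lambda'}(P)+\varepsilon-\lambda\cdot v=F_{\lambda'}(P)-\lambda'\cdot v+2\varepsilon .$$
Now apply (11) and let $\varepsilon\to0$.

This proves (12). In particular $V(\alpha_j)<\infty$ for large $j$. The same holds after any perturbation of $\alpha_j$ of size $o(s_j)$, so $\alpha_j$ is eventually interior.

*Lower bound.* Let $P_j$ be as in (iii), and suppose that $P_j\to P_\infty$ along a subsequence. Then $P_\infty\in\mathcal C_\alpha$. For non-zero $\lambda\in N$ and $\lambda'=\lambda+\varepsilon\lambda^0$ we have $t_j\Delta_{\lambda'}(P_j)\to\lambda'\cdot v$. By Lemma 1, $|k_{\lambda'}|\ge|k_\lambda|$ almost surely under $P_\infty$. Proposition 2 therefore gives, along the subsequence,
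$$\liminf\Big\{I(P_j)-\tfrac12\log\frac{t_j}{2\pi}\Big\}\ge F_\lambda(P_\infty)-\lambda\cdot v-\varepsilon .$$
By (11), the left side is at least $J(P_\infty)-\frac12\log(2e)$.

Comparison with (12) shows that $J(P_\infty)\le J(P)$ for every $P\in\mathcal C_\alpha$. So a minimizer exists, and by strict convexity it is unique. Every convergent subsequence of $P_j$ thus has limit $P^*$, and compactness gives (iii). The two bounds with $P=P^*$ give (ii). □

The copula $P^*$ has no density. In the product formula its place is taken by the geometric mean of the two conditional atoms.

**Theorem 4** *Under the assumptions of Theorem 3, there is $\lambda^*\in N_v$ with $J(P^*)=F_{\lambda^*}(P^*)$. There are also positive measurable functions $d_n^{(1)},d_n^{(2)}$ and vectors $\mu_n$ such that the atoms of $P^*$ satisfy*
$$\sqrt{p(x,y)q(x,y)}=\lim_{n\to\infty}\frac{d_n^{(1)}(x)\,d_n^{(2)}(y)\exp\{\mu_n\cdot h(x,y)\}}{\sqrt{|k_{\lambda^*}(x,y)|}},$$
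*in the sense that the logarithms converge in $L_1(P^*)$.*

*Proof* By Fatou's lemma, $\lambda\mapsto P^*(\log|k_\lambda|)$ is upper semicontinuous. It therefore has a maximizer $\lambda^*$ in $N_v$, and the maximum is finite.

For $\lambda\in N_v$ put $\rho=|k_\lambda/k_{\lambda^*}|$. By Lemma 1 and maximality, $P^*(\log\{1+\varepsilon(\rho-1)\})\le0$ for $0<\varepsilon<1$. Dividing by $\varepsilon$ and letting $\varepsilon\downarrow0$ gives $P^*(\rho)\le1$. This is the familiar optimality condition for log-optimal portfolios (Cover and Thomas 2006, Chap. 16).

We now follow the argument of Csiszár (1975). Let $W$ be the space of functions $a(x)+b(y)+\mu\cdot h$ with $a,b$ bounded and measurable. Let $g$ be bounded, with $P^*(gw)=0$ for all $w\in W$. For small $|\varepsilon|$, the measure $P_\varepsilon=(1+\varepsilon g)P^*$ lies in $\mathcal C_\alpha$. Its atoms are $(1+\varepsilon g)p$ and $(1+\varepsilon g)q$. Jensen's inequality gives, uniformly in $\lambda\in N_v$,
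$$P_\varepsilon(\log\rho)\le P_\varepsilon(\log(1+\varepsilon g))+\log P^*(\rho)\le K\varepsilon^2 .$$
With $\ell=\frac12\log(pq|k_{\lambda^*}|)$ it follows that
$$J(P^*)\le J(P_\varepsilon)\le F_{\lambda^*}(P_\varepsilon)+K\varepsilon^2=J(P^*)+\varepsilon P^*(g\ell)+O(\varepsilon^2).$$
Both signs of $\varepsilon$ are allowed, so $P^*(g\ell)=0$. By the Hahn–Banach theorem, $\ell$ lies in the closure of $W$ in $L_1(P^*)$. □

## 4 Approximation using discrete densities

Put $x_i=(i-\frac12)/n$. The discrete problem is to minimize $\sum p_{ij}\log(n^2p_{ij})$ over non-negative arrays with row and column sums $1/n$, subject to $\sum p_{ij}h(x_i,x_j)=\beta$. Let $V_n(\beta)$ be its value. When this is finite, let $P_{\beta,n}$ be the checkerboard copula with the optimal cell masses. Then $I(P_{\beta,n})=V_n(\beta)$, and the midpoint rule gives $|P_{\beta,n}(h)-\beta|\le K/n^2$.

Near the boundary the multipliers are unbounded, so we need an estimate that is uniform in them. Chizat et al. (2020, Proposition 6) give a second-order bound for the quadratic cost on a torus, with a constant that deteriorates as the regularization vanishes. The following bound does not deteriorate, and it needs no regular direction.

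**Proposition 4** *There is a constant $K$, depending only on $h$, such that for all $n$ and $\beta$*
$$V_n(\beta)\le\sup\{V(\beta'):|\beta'-\beta|\le K/n^2\}.$$

*Proof* Let $(X,Y)$ have law $P^\lambda$, with density $\exp\{a(x)+b(y)+h_\lambda\}$. Differentiating $a(x)=-\log\int e^{b(y)+h_\lambda(x,y)}dy$ gives
$$a'=-E[\partial_xh_\lambda\mid X=x],\qquad a''=-E[\partial_x^2h_\lambda\mid X=x]-\operatorname{Var}(\partial_xh_\lambda\mid X=x).$$
Thus $|a'|\le K|\lambda|$ and $a''\le K|\lambda|$. Together these imply $\int|a''|\le K|\lambda|$. The same holds for $b$.

Let $(\hat X,\hat Y)$ be the midpoint of the cell containing $(X,Y)$. By Taylor's formula and conditioning,
$$E[h_\lambda(\hat X,\hat Y)-h_\lambda(X,Y)]=-E[a'(X)(\hat X-X)]-E[b'(Y)(\hat Y-Y)]+O(|\lambda|/n^2).$$
The difference $\hat X-X$ has mean zero on each grid interval. So the first term on the right has modulus at most $n^{-2}\int|a''|$, and similarly for the second.

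Rounding does not increase information. Hence the discrete analogue $\Psi_n$ of $\Psi$ satisfies
$$\Psi_n(\lambda)\ge\Psi(\lambda)-K|\lambda|/n^2 .$$
The discrete form of (3) now gives
$$V_n(\beta)\le\sup_\lambda\{\lambda\cdot\beta+K|\lambda|/n^2-\Psi(\lambda)\}.$$
For each $\lambda\ne0$ the expression in braces is at most $V(\beta+Kn^{-2}\lambda/|\lambda|)$. For $\lambda=0$ it is at most $V(\beta)$. □

**Theorem 5** *(i) There is a constant $K$, depending only on $h$, with the following property. If $\beta\in\mathcal A$ is at distance $\delta$ from the boundary and $n^2\delta\ge K$, then the discrete problem is feasible and*
$$I(P_{\beta,n};P_\beta)\le\frac{K\log(2+1/\delta)}{n^2\delta}.$$

*(ii) In the setting of Theorem 3, if $n_j^2s_j\to\infty$, then $P_{\alpha_j,n_j}$ exists for large $j$ and converges to $P^*$.*

*Proof* (i) The checkerboard approximation of order $l$ to any copula has information at most $\log l$, and it changes $P(h)$ by at most $K/l$. Hence
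$$\Psi(\lambda)\ge\max_PP(h_\lambda)-K|\lambda|/l-\log l .$$
Take $l=\lceil2K/\delta\rceil$ in this bound and use (3). We find that $0\le V\le K\log(2+1/\delta)$ on the ball of radius $\delta/2$ about $\beta$.

By convexity, $V$ has Lipschitz constant $\Lambda=K\log(2+1/\delta)/\delta$ on the ball of radius $\delta/4$. Proposition 4 then gives $V_n(\beta)\le V(\beta)+K\Lambda/n^2$. A subgradient $\lambda$ at $\beta$ has $|\lambda|\le\Lambda$, and by (4)
$$I(P_{\beta,n};P_\beta)=V_n(\beta)-V(\beta)+\lambda\cdot\{\beta-P_{\beta,n}(h)\}\le K\Lambda/n^2 .$$

(ii) The expansion in Theorem 3(ii) is unchanged by perturbations of $\alpha_j$ of size $o(s_j)$. Proposition 4 therefore gives $V_{n_j}(\alpha_j)\le V(\alpha_j)+o(1)$. Also $P_{\alpha_j,n_j}(h)=\alpha_j+o(s_j)$. Now apply Theorem 3(iii). □

The scale $n\asymp s^{-1/2}$ cannot be lowered. For $h=xy$ the largest expectation is $\alpha=1/3$, while on the grid it is $1/3-1/(12n^2)$. The discrete problem at $\alpha-s$ is infeasible when $n^2s<1/12$.

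## 5 Examples and a counterexample

### 5.1 Examples

**An edge.** Put $\xi=x-\frac12$, $\eta=y-\frac12$ and $h=(\xi\eta,\xi^2\eta^2)$. Let $\alpha=(\alpha_1,1/80)$ with $|\alpha_1|<1/12$. The second constraint forces $|\xi|=|\eta|$. A feasible copula therefore sets $\eta=\xi$ with some probability $g(|\xi|)$, and $\eta=-\xi$ otherwise.

The normal cone is the ray through $(0,1)$. Its mixed derivative $4\xi\eta$ has no ridge, although it vanishes at the centre of the support. The term $P(\log|4\xi\eta|)$ is constant on $\mathcal C_\alpha$, so $P^*$ maximizes the mean entropy of $(g,1-g)$ under the first constraint. This gives
$$p=q=\frac{\exp(\mu\,\xi\eta)}{2\cosh(\mu\xi^2)},\qquad\text{where }\int_{-1/2}^{1/2}\xi^2\tanh(\mu\xi^2)\,d\xi=\alpha_1 .$$
Here the product formula holds without a limit.

**A corner.** Put $u=y-x$ and $h_\pm=-\sin^2(2\pi u)(1\pm\cos2\pi u)$, and take $\alpha=(0,0)$. Feasible copulas live on $u\equiv0$ and $u\equiv\frac12\pmod1$, with total masses $g_+$ and $g_-$. The cone $N$ is the positive quadrant. The vector $(1,1)$ has mixed derivative $16\pi^2\cos4\pi u$, which has no ridge.

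On the two parts of the support $k_\lambda=16\pi^2\lambda_\pm$. For given $g_\pm$, the entropy $S$ is largest when the conditional weights are constant. For $v=(v_+,v_-)$ with positive entries, (6) then becomes
$$J=\sum_\pm g_\pm\log g_\pm+\tfrac12\sum_\pm g_\pm\log(g_\pm/v_\pm)+\text{constant}.$$
Hence $g_+/g_-=(v_+/v_-)^{1/3}$, and the limit depends on the direction of approach.

**The limit in Theorem 4 is needed.** This is an instance of the failure of sum spaces to be closed (Rüschendorf and Thomsen 1993). Choose an irrational $\omega$ with $\operatorname{dist}(n\omega,\mathbb Z)\le e^{-2n}$ for infinitely many $n$. Consider the Banach space of real 1-periodic functions $\gamma$ of mean zero with $\sum|\hat\gamma(n)|e^{|n|}<\infty$.

Some $\gamma$ in this space is not of the form $b(x+\omega)-b(x)$ with $b$ measurable and periodic. Otherwise, by ergodicity and the closed graph theorem, $\gamma\mapsto b$ would be continuous into the measurable functions modulo constants. The functions $b=\cos2\pi nx$, with $n$ as above, contradict this.

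For such a $\gamma$ take $m=1$, $\alpha=0$ and
$$h=-\sin^2(\pi u)\,\sin^2\{\pi(u-\omega)\}\,\exp\{\gamma(x)\sin^2\pi u\},\qquad u=y-x.$$
The mixed derivative $k$ does not vanish where $h=0$, so $\lambda=1$ is regular. Feasible copulas live on $u\equiv0$ and $u\equiv\omega$, with weights that are constant by ergodicity. The values of $\log k$ on these two curves differ by $\gamma(x)\sin^2\pi\omega$, which has mean zero. Thus $P^*$ has equal weights. An exact product formula would give $\gamma(x)=b(x+\omega)-b(x)$ for some measurable $b$, which is impossible.

### 5.2 A polynomial constraint with no limiting copula

Oscillation at zero temperature is known in statistical mechanics (van Enter and Ruszel 2007). Here we obtain it by approximating a rotation by rational ones, a device familiar from Anosov and Katok (1970).

**Theorem 6** *Let*
$$\phi_c(u)=u^4\,(u-c)^8\,(u-c+\tfrac43)^8\,(u-2c+\tfrac43)^2,$$
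*and take the single constraint function $h(x,y)=-\phi_c(y-x)$. For all $c$ in a dense $G_\delta$ subset of $[0.7,0.9]$, the copulas $P_\beta$ have no limit as $\beta$ increases to the boundary point $0$.*

*Proof* The copula $P^t$ of (4) minimizes $I(P)+tP(\phi_c)$, where $\phi_c$ stands for $\phi_c(y-x)$. It equals $P_\beta$ for $\beta=-P^t(\phi_c)<0$. Comparison with checkerboard approximations of the diagonal copula shows that $\beta\to0$ as $t\to\infty$.

The zeros of $\phi_c$ define four lines of slope one. Let $\kappa$ be a continuous function of $y-x$ that equals the reciprocal of the multiplicity near each zero.

*Step 1: a linear programme for rational $c$.* Let $c=4i/(3n)$ lie in $[0.7,0.9]$, with $n\ge5$ prime and $i$ an integer. We minimize $P(\kappa)$ over the copulas carried by the four lines.

Regard $[0,1]$ as part of the circle $\mathbb R/\frac43\mathbb Z$, and let $G=(1,\frac43)$ be the remaining quarter. Given $X=x$, let $p_1(x)$ be the probability that $Y-X\in\{c,c-\frac43\}$, and $p_2(x)$ the probability that $Y-X=2c-\frac43$. Set both to zero on $G$. On the circle these are steps of $c$ and $2c$. Uniformity of $Y$ means that, almost everywhere,
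$$p_1(x)+p_2(x)=p_1(x-c)+p_2(x-2c).$$
Hence
$$\rho(x)=p_1(x)+p_2(x)+p_2(x-c)$$
is invariant under rotation by $c$, and so has period $4/(3n)$. On $G$ we have $\rho(x)=p_2(x-c)\le1$. Every orbit meets $G$, so $0\le\rho\le1$ almost everywhere.

Let $\nu(x)$ be the number of points of the orbit of $x$ that lie in $G$. Using $\int p_1=\int\rho-2\int p_2$ and $\int p_2\ge\int_G\rho$, we obtain
$$P(\kappa)=\frac14-\frac18\int p_1+\frac14\int p_2\ \ge\ \frac14+\frac18\int_0^{4/(3n)}\rho(x)\{4\nu(x)-n\}\,dx .$$
Since $n$ is odd, the right side is smallest exactly when $\rho$ is the indicator of $W=\{4\nu<n\}$.

This bound is attained by the following copula $P^\circ$. Fix the points of $[0,1]\setminus W$, and send each point of $[0,1]\cap W$ to the next point of its orbit outside $G$. The step is $c$ or $c-\frac43$, unless $x+c\in G$, when it is $2c-\frac43$. The map preserves Lebesgue measure, and its graph consists of finitely many segments of the four lines.

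It follows that every minimizer has $\rho=\mathbf 1_W$ and $\int p_2=\int_G\rho$. Its mass off the diagonal is therefore the length of $[0,1]\cap W$.

The function $\nu$ has mean $n/4$ and takes the values $r=\lfloor n/4\rfloor$ and $r+1$. If $n=4r+1$, then $W$ contains three quarters of the orbits. If $n=4r+3$, it contains one quarter. The mass off the diagonal is, respectively,
$$\frac{3r+1}{4r+1}>\frac34\qquad\text{or}\qquad\frac{r+1}{4r+3}\le\frac13 . \tag{14}$$

*Step 2: limit points solve the programme.* Keep $c$ as in Step 1. The integral of $t^\kappa e^{-t\phi_c}$ over the square is bounded for $t\ge1$. By Jensen's inequality,
$$I(P)+tP(\phi_c)\ge P(\kappa)\log t-K .$$
For an upper bound, cut each segment of $P^\circ$ into parts of width between $t^{-\kappa}/2$ and $t^{-\kappa}$. Spread each part uniformly over the square of which it is the diagonal. The result is a copula with
$$I(P)+tP(\phi_c)\le P^\circ(\kappa)\log t+K .$$
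Thus $P^t(\phi_c)\to0$ and $P^t(\kappa)\le P^\circ(\kappa)+K/\log t$. Every limit point of $P^t$ is a minimizer in Step 1.

*Step 3: category.* Let $\chi=\min(1,15|y-x|)$. For $c\in[0.7,0.9]$ this is zero on the diagonal and one on the other three lines. Put $f_t(c)=P^t(\chi)$.

By (4), the two divergences between the copulas $P^t$ for $c$ and $c'$ sum to at most $2t\|\phi_c-\phi_{c'}\|_\infty$, the norm being taken on $[-1,1]$. Pinsker's inequality shows that $f_t$ is continuous.

The primes congruent to $1$ modulo $4$ give a dense set of values $c$, and so do those congruent to $3$. By (14) and Step 2, for each integer $T$ the open sets
$$\bigcup_{t>T}\{c:f_t(c)>2/3\},\qquad\bigcup_{t>T}\{c:f_t(c)<1/2\}$$
are dense. By Baire's theorem, the intersection of all these sets is a dense $G_\delta$. For $c$ in it, $P^t(\chi)$ does not converge. □

## 6 Conclusions

We have extended the construction of minimum information copulas to boundary points that have a regular normal. For real-analytic constraint functions, one normal without a ridge is enough. Each non-tangential direction of approach then determines a unique singular copula. It is the limit of the continuous solutions, and of the discrete ones on grids whose mesh is of smaller order than the square root of the distance to the boundary.

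Two restrictions cannot be removed in general: ridges can prevent convergence even for a polynomial, and the product formula may hold only as a limit. We have not classified the constraints with ridges for which a limit nevertheless exists, and we have not treated tangential approach to the boundary.
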